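# The Two-Thirds Law of Statistical Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective of $n$ users on a platform with $N$ users must plan its action from its members' data alone. We determine what this ignorance costs when the platform minimizes empirical risk over a class of VC dimension $d$. A simple strategy performs as well as an omniscient adversary that controls $O(N\sqrt{d/n})$ fewer data points, and it predicts its own success before any data are altered. The strategy covers signal planting, unplanting and erasing on arbitrary feature spaces, and it extends to regression. Conversely, for $\sqrt N\ll n\ll N$ and **every** binary class with $d\ge3$, this cost is unavoidable in the worst case over distributions and objectives. Pooled data therefore become as useful as complete knowledge at the size $n\asymp(dN^2)^{1/3}$. Below that size, an omniscient adversary with a vanishing fraction of the collective's budget can erase a signal that the collective cannot.

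## 1. Introduction

The members of a collective serve it in two ways. They are its budget, since each member can alter one training example. They are also its sample, since their data reveal how other users behave. A small collective is thus both weak and poorly informed. This paper asks when the second handicap matters.

**Statistical Collusion.** Hardt et al. (2023) study collective action at the population level, where only the collective's share $\alpha$ counts. Gauthier, Bach and Jordan (2025) point out that a real collective must learn its strategy, and assess its prospects, from the $n$ examples it owns. For a frequency-based classifier on a finite universe, they give computable lower bounds on the success of several specific strategies. These bounds improve with $n$ when $n/N$ is fixed, which suggests that large platforms are more exposed to collectives than small ones.

Guarantees for specific strategies cannot settle this. The dependence on $n$ might come from the analysis, and a better strategy might avoid estimation altogether. We therefore compare the best strategy based on pooled data with the best attack of an adversary who sees everything. We count the additional members that the collective needs in order to do equally well, and call this number the *price of ignorance*.

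**Contributions.** We show that the price of ignorance has order

$$\Pi:=N\sqrt{d/n}.$$

It is a small fraction of $n$ exactly when $n\gg(dN^2)^{1/3}$.

Our first result is a strategy that pays $O(\Pi)$ (Theorem 3.4). The collective rehearses an attack on its own data and uses a reserve of members to reinforce the resulting model. The platform may use any bounded loss, any penalty and approximate optimization. No convexity or margin condition is needed. The rehearsal also gives a two-sided forecast of success and an upper bound on the success of every slightly smaller attack. This addresses three directions proposed by Gauthier et al.: informative upper bounds, infinite feature spaces and regression.

Our main result is a matching converse for every binary class (Theorem 3.5). The difficulty is that a rich class can let the collective delegate the statistical work to the platform, so the usual lower bounds for learning do not apply. The hard objective compares four predictions. For signal planting itself, we prove the same bound for every class up to a factor $\sqrt{\log d}$, when $n\ll N/\log N$.

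Finally, in the finite model of Gauthier et al., the threshold $(dN^2)^{1/3}$ is exact for each of their three objectives (Theorem 3.7).

## 2. Related Work

Ben-Dov et al. (2024) study how the learning algorithm affects collective action. Battiloro et al. (2026) extend the computable bounds of Gauthier et al. to several collectives. These works analyze prescribed strategies. They do not compare them with the best possible attack, or prove limits on all strategies based on pooled data.

Crafting poison on surrogate data is an established practice (Biggio et al., 2012; Demontis et al., 2019). Suya et al. (2023) show that optimal finite-sample poisoning converges to its distributional counterpart under strong convexity. Our reinforcement step is related to model-targeted poisoning, in which added points pull the learner toward a chosen model (Suya et al., 2021). Deng et al. (2021) separate attackers who see the training set from attackers who know only its distribution. A collective knows neither, and Section 4 shows that its ignorance of the distribution is the dominant cost. Measuring missing information by additional participants follows the spirit of Bulow and Klemperer (1996).

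Our lower bounds use three known tools. Sparse parity constraints that look locally random come from property testing (Bogdanov et al., 2002; Ben-Sasson et al., 2005). Priors with matching moments and different absolute means come from Lepski et al. (1999) and Cai and Low (2011); Lin et al. (2026) use localized priors of this kind for majority votes. We couple posteriors with the transportation inequality of Marton (1986). To our knowledge, the price $\Pi$, the resulting threshold and the reduction in Lemma B.2 are new.

## 3. Statistical Collusion against Empirical Risk Minimizers

We describe the setting, then the strategy, then the converse results. All proofs are in Appendix B.

### 3.1 Setting

There are $N$ users, drawn i.i.d. from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. The $n$ members hold the dataset $D^{(n)}$. The $M:=N-n$ outsiders hold $D^{(M)}$.

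**Notation.** The loss $\ell:\mathcal Y^2\to[0,1]$ satisfies $\ell(y,y)=0$. For a multiset $A$ of examples, let $L_A(f):=\sum_{(x,y)\in A}\ell(f(x),y)$. We write $a\ll b$ for $a/b\to0$. The letter $C$ denotes constants that may change between occurrences. We make the usual measurability assumptions.

**The platform.** The platform has a class $\mathcal F$ of predictors and a penalty $\Omega:\mathcal F\to[0,\infty)$. If the collective submits $A$, the training objective is

$$J_A(f):=L_{D^{(M)}}(f)+L_A(f)+\Omega(f).$$

The platform returns an *$\varepsilon$-minimizer* $\hat f$, meaning that $J_A(\hat f)\le\inf_{\mathcal F}J_A+N\varepsilon$. When $\varepsilon=0$, we assume that minimizers exist.

The *tabular platform* has a finite universe, the class of all functions, the zero-one loss and $\Omega=0$. A classifier that is $\varepsilon$-suboptimal on $\mathcal X$ in the sense of Gauthier et al. is a $2\varepsilon$-minimizer for this platform.

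**The collective.** An *objective* consists of transformations $g_1,\dots,g_j:\mathcal X\to\mathcal X$ and a function $u$ with values in $[0,1]$. The success of a predictor is

$$S(f):=\mathbb E_{z\sim\mathcal D}\,u_f(z),\qquad u_f(z):=u\big(z,f(g_1(x)),\dots,f(g_j(x))\big),\quad z=(x,y).$$

Signal planting, unplanting and erasing correspond to the indicators of $f(g(x))=y^*$, of $f(g(x))\ne y^*$ and of $f(g(x))=f(x)$. Evaluating success on a finite test set adds only a Hoeffding term.

The collective knows $N$, $\mathcal F$, $\ell$, $\Omega$, $\varepsilon$ and its objective. A *strategy* is a possibly randomized map from $D^{(n)}$ to a multiset of at most $n$ examples, which replaces the members' data. Members may thus change both features and labels, and may receive different instructions.

**Definition 3.1 (Omniscient success).** Given $\mathcal D$ and $D^{(M)}$, let

$$\mathrm{OPT}(m):=\sup\{S(f):\ \#A\le m,\ f\text{ is an }\varepsilon\text{-minimizer of }J_A\}.$$

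This adversary knows the distribution, sees the outsiders' data and even chooses among the minimizers.

**Definition 3.2 (Matching).** A strategy *$\eta$-matches the budget $m$* if, for every $\mathcal D$, it achieves $S(\hat f)\ge\mathrm{OPT}(m)-\eta$ with probability at least $1-\eta$.

### 3.2 Matching an omniscient adversary

We use two assumptions.

**Assumption (A1):** *There is a concave nondecreasing function $\omega$, continuous with $\omega(0)=0$, such that $|u(z,a)-u(z,a')|\le\omega\big(\sum_{i\le j}\ell(a_i,a_i')\big)$ for all $z$ and all $a,a'\in\mathcal Y^j$.*

**Assumption (A2):** *There are $d\ge1$ and $C_0$ with the following property. For each of the families $\{(x,y)\mapsto\ell(f(x),y)\}_{f\in\mathcal F}$ and $\{u_f\}_{f\in\mathcal F}$, and for every $k$, the expected uniform deviation of a $k$-sample average from its mean is at most $C_0\sqrt{d/k}$.*

For the zero-one loss, every objective satisfies (A1) with $\omega(t)=t$. For binary classes, (A2) holds with $d$ the VC dimension and $C_0$ depending only on $j$ (Lemma A.1). For the tabular platform, it holds with $d$ of order $\#\mathcal X\log\#\mathcal Y$. For regression in $[0,1]$ with squared loss and Lipschitz $u$, one can take $\omega(t)=C\sqrt t$ and $d$ the pseudo-dimension.

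**Definition 3.3 (Rehearse-and-reinforce strategy).** Fix an integer $1\le s\le n/(2j)$. Let $z_l=(x_l,y_l)$, $l\le s$, be the examples of the first $s$ members. Define

$$\hat J_A:=\frac Mn L_{D^{(n)}}+L_A+\Omega,\qquad \hat S(f):=\frac1s\sum_{l\le s}u_f(z_l),$$

and the multiset

$$W(f):=\big\{\big(g_i(x_l),f(g_i(x_l))\big):i\le j,\ l\le s\big\}.$$

1. *Rehearse.* Consider all pairs $(A,f^\circ)$ such that $\#A=n-js$ and $f^\circ$ is an $\varepsilon$-minimizer of $\hat J_A$. Choose one that maximizes $\hat S(f^\circ)$ to within $1/s$.
2. *Forecast.* Announce $\hat V:=\hat S(f^\circ)$.
3. *Reinforce.* Submit $A\cup W(f^\circ)$.

**Theorem 3.4 (Upper bound on the price of ignorance).** *Assume (A1) and (A2). For $\delta\in(0,1)$, write*

$$R_\delta(k):=C_0\sqrt{\frac dk}+\sqrt{\frac{\log(3/\delta)}{2k}},\qquad 
\Gamma:=\omega\!\left(\frac{2M\big(R_\delta(n)+R_\delta(M)\big)+2N\varepsilon}{s}\right)+R_\delta(s)+\frac1s .$$

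*With probability at least $1-\delta$, the rehearse-and-reinforce strategy satisfies*

$$|S(\hat f)-\hat V|\le\Gamma\qquad\text{and}\qquad \mathrm{OPT}(n-2js)\le\hat V+\Gamma. \tag{1}$$

*In particular, $S(\hat f)\ge\mathrm{OPT}(n-2js)-2\Gamma$. The first inequality in (1) holds for any admissible pair in step 1, whether or not it maximizes $\hat S$.*

The collective can compute both $\hat V$ and $\Gamma$ before acting. For the zero-one loss and fixed $j,\delta$, we have $\Gamma\le C(\Pi+N\varepsilon)/s$. Against an exact minimizer, a reserve of order $\Pi$ therefore suffices for any fixed accuracy.

The rehearsal misjudges the training objective by about $\Pi$. Without convexity, this error could move the minimizer anywhere. Reinforcement charges the platform for each disagreement with the rehearsed model, and these charges dominate once $s\gg\Pi$. By the last sentence of the theorem, one can run any heuristic attack in rehearsal and still obtain a valid forecast.

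### 3.3 A converse for every class

From now on, $\mathcal Y=\{-1,+1\}$, the loss is zero-one, and $\Omega=\varepsilon=0$.

One might expect a lower bound to follow because the collective cannot learn which features are cheap to flip. For general classes this reasoning fails. If $\mathcal F$ consists of parities, copies of the example $(x\oplus x',+1)$ enforce $f(x)=f(x')$, and the platform itself finds the cheaper common label. In a sufficiently rich class, submitted examples can impose an arbitrary bounded penalty on the predictions that matter. The next theorem holds nevertheless.

**Theorem 3.5 (Lower bound for every class).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal F$ shatter $d\ge3$ points, let ties be broken arbitrarily, and let $\sqrt N/c\le n\le cN$.*

*(a) If $0\le n-m\le c\min\{n,\Pi\}$, there is an objective with $j\le4$ for which no strategy $c$-matches the budget $m$.*

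*(b) If $n\le cN/\log N$ and $0\le n-m\le c\min\{n,\Pi/\sqrt{\log d}\}$, the same holds for signal planting with $g$ the identity.*

*In both cases, no forecast $\hat V$ based on $D^{(n)}$ satisfies $\mathrm{OPT}(m)-c\le\hat V\le\mathrm{OPT}(n)+c$ with probability at least $1-c$ for every $\mathcal D$.*

The obstacle is that the collective does not know how much to ask for. We construct two worlds that its data cannot distinguish. In the first, a certain goal takes almost the whole budget. In the second, that goal is cheaper, and the savings buy a bonus. To succeed in the first world, the collective must leave some model that misses the bonus almost unpenalized. In the second world, the platform then prefers this model to every model that reaches both the goal and the bonus.

**Corollary 3.6 (The two-thirds law).** *For each $\eta\in(0,c]$ there is $C_\eta$ such that the following holds for every class of VC dimension $3\le d<\infty$ and all $\sqrt N/c\le n\le cN$.*

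- *If $n\ge C_\eta(dN^2)^{1/3}$, the collective can $\eta$-match the budget $\lceil(1-\eta)n\rceil$ for every objective with $j\le4$. Moreover, the least surplus $n-m$ that permits $\eta$-matching for all these objectives lies between $c\Pi$ and $C_\eta\Pi$.*
- *If $n\le(dN^2)^{1/3}$, then for some such objective it cannot $\eta$-match the budget $\lceil(1-\eta)n\rceil$.*

### 3.4 Planting, unplanting and erasing on a finite universe

On the tabular platform, the three standard objectives are already as hard as possible.

**Theorem 3.7 (Lower bounds for the tabular platform).** *Consider the tabular platform with $\#\mathcal X=d\ge3$, binary labels, and ties resolved in favor of a fixed label.*

*(a) There is an absolute constant $c>0$ with the following property. If $\sqrt N/c\le n\le cN$ and $0\le n-m\le c\min\{n,\Pi\}$, then no strategy $c$-matches the budget $m$ for signal planting, or for signal unplanting, with $g$ the identity.*

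*(b) For each $\eta>0$ there is $c_\eta>0$ with the following property. If $\sqrt N/c_\eta\le n\le c_\eta\min\{N,(dN^2)^{1/3}\}$, there is an idempotent $g$ such that every signal erasing strategy faces a distribution with*

$$\mathbb P\big(\mathrm{OPT}(\lfloor\eta n\rfloor)=1\big)\ge1-\eta\qquad\text{and}\qquad\mathbb E\,S(\hat f)\le\tfrac34+\eta .$$

For erasing, the change at the threshold is thus as large as it can be. Far above $(dN^2)^{1/3}$, a collective of size $n$ is worth $(1-o(1))n$ omnisciently chosen points. Far below it, the collective can lose to $o(n)$ such points.

## 4. Comparative Analysis

**Earlier guarantees.** Consider a feature at which the target label does not already lead in the pooled data. Theorem 3.3 of Gauthier et al. counts it only if its frequency in the submitted data exceeds $2(M/n)\sqrt{\log(1/\tilde\delta)/(2n)}$, where $1/\tilde\delta$ exceeds the size of the signal set. For $n\le N/2$, counting $d$ such features requires $n\gtrsim(d^2N^2\log d)^{1/3}$. Theorem 3.4 applies from $(dN^2)^{1/3}$ onward and competes with every attack. For erasing, it also removes their margin and idempotence assumptions.

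**Large platforms.** At a fixed small share $\alpha=n/N$, the threshold is $N\asymp d/\alpha^3$. Far above it, keeping the training data secret gives the platform almost no protection against the collective. Far below it, secrecy can defeat every strategy. The role of absolute size observed by Gauthier et al. is therefore intrinsic.

**Knowing the distribution.** Suppose an attacker knows $\mathcal D$ but not $D^{(M)}$, as in Deng et al. (2021). It can rehearse with expected losses, which removes the term $MR_\delta(n)$ from the proof of Theorem 3.4. For $d\le N$, its price is then $O(\sqrt{dN})$. This is smaller than $\Pi$ by a factor $\sqrt{N/n}$.

## 5. Discussion

A collective acts as if it were omniscient once its share $n/N$ is large compared with the generalization error $\sqrt{d/n}$ of its own sample. For binary empirical risk minimization with $d\ge3$, this condition is also necessary, whatever the class.

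The results have limits. The lower bounds are worst-case, and populations with little label noise may be easier to influence. For planting against an arbitrary class, a factor $\sqrt{\log d}$ remains between our bounds on the price. Finding an optimal rehearsal can be as hard computationally as finding an optimal omniscient attack. Finally, our strategy assumes representative members who can change both features and labels. Determining the price under self-selection or restricted edits remains open.

## Impact Statement

These results can help users judge whether a campaign is worth its risks, and help platforms judge how much protection data secrecy provides. The strategy could also be used by malicious groups. Its guarantee indicates that large platforms should not rely on secrecy alone.

## Appendix A. Lemmas

We write $\mathrm{dist}$ for the Hamming distance divided by the number of coordinates. The *label mean* at a feature $x$ is $\mathbb E[y\mid x]$.

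**Lemma A.1.** *A binary class of VC dimension $d\ge1$ satisfies (A2) for the zero-one loss and every objective, with $C_0$ depending only on $j$.*

*Proof.* We use the standard fact that a binary class of VC dimension $v$ has Rademacher averages at most $C\sqrt{v/k}$ on $k$ points. It follows from Dudley's entropy integral and Haussler (1995). By symmetrization, it gives the claim for the losses.

For the objective, expand $u(z,a)=\sum_{I\subseteq[j]}u_I(z)\prod_{i\in I}a_i$, where $|u_I|\le1$. The values of $x\mapsto\prod_{i\in I}f(g_i(x))$ on $k$ points are determined by the values of $f$ on $jk$ points. By Sauer's lemma, this class of products has VC dimension at most $C(j)d$. Multiplication by $u_I$ does not increase Rademacher averages, by contraction. Summing over $I$ finishes the proof. ∎

**Lemma A.2 (Marton, 1986).** *Let $\mu$ be uniform on $\{\pm1\}^h$. Every distribution $\nu$ on this cube has a coupling with $\mu$ under which $\mathbb E\,\mathrm{dist}\le\sqrt{\mathrm{KL}(\nu\|\mu)/(2h)}$.*

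**Lemma A.3 (Matching moments).** *Fix the feature distribution and a finite set $U$ of mass $p$. Consider two priors on the label means $(\mu_x)_{x\in U}\in[-B,B]^U$ whose mixed moments agree up to total degree $K\ge1$. Suppose that $npB^2\le e^{-4}K$. Given the members' features, let $\Delta$ be the total variation distance between the two laws of the labels of the members in $U$. Then $\mathbb E\Delta\le e^{-K}$.*

*Proof.* Let $x_1,\dots,x_k$ be the features of these members. With respect to the uniform law on $\{\pm1\}^k$, their labels have density

$$\mathbb E\prod_{i\le k}(1+\mu_{x_i}y_i)=\sum_{I\subseteq[k]}\mathbb E\Big[\prod_{i\in I}\mu_{x_i}\Big]\prod_{i\in I}y_i .$$

The coefficients under the two priors agree for $\#I\le K$. Otherwise they differ by at most $2B^{\#I}$. Cauchy–Schwarz and Parseval give $\Delta^2\le\sum_{l>K}\binom klB^{2l}$. Since $k$ is binomial, $\mathbb E\binom kl\le(np)^l/l!$. Hence

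$$\mathbb E\Delta^2\le\sum_{l>K}\big(enpB^2/l\big)^l\le\sum_{l>K}e^{-3l}\le e^{-2K}.\qquad∎$$

**Lemma A.4 (A sparse code).** *Let $\Lambda=20000$. There is $c_1>0$ such that for every $h\ge1$ there is a map $\mathcal C:\{\pm1\}^h\to\{\pm1\}^{\Lambda h}$ with the following properties.*

1. *Each output coordinate is a product of three input coordinates, not necessarily distinct.*
2. *For uniform $\tau$, the product of any nonempty set of at most $c_1h$ coordinates of $\mathcal C(\tau)$ has mean zero.*
3. *For all $\tau,\tau'$, we have $\mathrm{dist}(\mathcal C(\tau),\mathcal C(\tau'))\le5\sqrt{\mathrm{dist}(\tau,\tau')}$.*

*Proof.* Choose all $3\Lambda h$ indices independently and uniformly. A product of $l$ outputs has nonzero mean only if its $3l$ indices can be matched in equal pairs. This has probability at most $(3l/h)^{3l/2}$. Thus property 2 fails with probability at most

$$\sum_{1\le l\le c_1h}\Big(\frac{e\Lambda h}{l}\Big)^l\Big(\frac{3l}h\Big)^{3l/2}\le\sum_{l\ge1}\big(3^{3/2}e\Lambda\sqrt{c_1}\big)^l\le\frac13,$$

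provided that $c_1$ is small.

Let $q_i$ be the number of occurrences of the index $i$. Then $\mathbb Eq_i^2\le12\Lambda^2$, so $\sum_iq_i^2\le24\Lambda^2h$ with probability at least $1/2$. Fix a choice satisfying this inequality and property 2. Flipping the inputs in a set $I$ changes at most $\sum_{i\in I}q_i\le\Lambda\sqrt{24h\,\#I}$ outputs. This gives property 3. ∎

**Lemma A.5 (Two priors on an interval).** *For every integer $K\ge1$ there are symmetric random variables $U_0,U_1\in[-1,1]$ with the same first $K$ moments such that*

$$\mathbb EU_0^2,\ \mathbb EU_1^2\le\frac{12}{K^2},\qquad\gamma:=\mathbb E|U_0|-\mathbb E|U_1|\ge\frac1{18\pi K}.$$

*Proof.* Let $\langle\cdot\rangle$ denote the average over $\theta\in[-\pi,\pi]$. The Fejér kernel

$$F(\theta)=\sum_{|l|<K}\Big(1-\frac{|l|}K\Big)e^{il\theta}=\frac{\sin^2(K\theta/2)}{K\sin^2(\theta/2)}$$

satisfies $\langle F\rangle=1$, $2K/3\le\langle F^2\rangle\le K$ and $F\sin^2\theta\le4/K$. Put $Q=F^2/\langle F^2\rangle$. This is an even density of degree less than $2K$, with nonnegative Fourier coefficients $\hat Q(l)$. Moreover, $Q(0)\ge K$ and $\langle Q\sin^2\theta\rangle\le6/K^2$.

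Let $U_0$ and $U_1$ be $\sin\theta$ under the densities $Q\,(1-\cos4K\theta)$ and $Q\,(1+\cos4K\theta)$, respectively. For $0\le l\le K$, the function $Q\sin^l\theta$ has degree less than $4K$. So both densities have mass one, and the moments agree. Both densities are at most $2Q$, which gives the second-moment bounds.

Finally, use the expansion $|\sin\theta|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2l\theta}{4l^2-1}$. Since $\hat Q(2l-4K)$ vanishes unless $2K<2l<6K$,

$$\gamma=\frac4\pi\sum_{l\ge1}\frac{\hat Q(2l-4K)}{4l^2-1}\ge\frac{4}{36\pi K^2}\cdot\frac{Q(0)+Q(\pi)}2\ge\frac1{18\pi K}.\qquad∎$$

## Appendix B. Proofs and Additional Remarks

### B.1 Proof of Theorem 3.4

Apply (A2) and McDiarmid's inequality to the losses of the members, to the losses of the outsiders, and to $\hat S$. With probability at least $1-\delta$, we have for all $f$ and $A$

$$|J_A(f)-\hat J_A(f)|\le E:=M\big(R_\delta(n)+R_\delta(M)\big),\qquad|S(f)-\hat S(f)|\le R_\delta(s).$$

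We work on this event.

**Lemma B.1 (Reinforcement).** *Let $(G,G')$ be either $(J,\hat J)$ or $(\hat J,J)$. Let $f$ be an $\varepsilon$-minimizer of $G_A$, and let $f'$ be an $\varepsilon$-minimizer of $G'_{A\cup W(f)}$. Then*

$$|\hat S(f')-\hat S(f)|\le\omega\big((2E+2N\varepsilon)/s\big).$$

*Proof.* Since $L_{W(f)}(f)=0$,

$$G'_A(f')+L_{W(f)}(f')\le G'_A(f)+N\varepsilon\le G_A(f)+E+N\varepsilon\le G'_A(f')+2E+2N\varepsilon .$$

So $L_{W(f)}(f')\le2E+2N\varepsilon$. By (A1) and Jensen's inequality, $|\hat S(f')-\hat S(f)|\le\omega(L_{W(f)}(f')/s)$. ∎

Applying the lemma with $(G,G')=(\hat J,J)$, $f=f^\circ$ and $f'=\hat f$ gives the first inequality in (1). This step does not use the optimality of the rehearsal.

For the second inequality, take any $A$ with $\#A\le n-2js$ and any $\varepsilon$-minimizer $f$ of $J_A$. Adding examples labeled by $f$ keeps $f$ an $\varepsilon$-minimizer, so we may assume $\#A=n-2js$. Let $f'$ be an $\varepsilon$-minimizer of $\hat J_{A\cup W(f)}$. The pair $(A\cup W(f),f')$ is admissible in step 1, so $\hat S(f')\le\hat V+1/s$. The lemma with $(G,G')=(J,\hat J)$ now gives $S(f)\le\hat V+\Gamma$. Take the supremum over $(A,f)$. ∎

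### B.2 Preliminaries for the lower bounds

**Passing to sequences.** Suppose that a statement in Theorem 3.5 or 3.7 fails for every value of its constant ($c$, or $c_\eta$ with $\eta$ fixed). Letting the constant tend to zero gives a sequence of counterexamples with

$$\sqrt N\ll n\ll N,$$

in which every other hypothesis involving that constant holds with $\ll$. It suffices to rule out such a sequence. By passing to a subsequence, we may assume that $d$ is bounded or that $d\to\infty$. Note that $M\sim N$.

**Scales.** Let $w$ satisfy $\sqrt N\ll w\le n$ and $w\ll\Pi$, and set $\rho:=nw^2/M^2$. Then $\rho\ll d$ and $\max\{1,\rho\}\ll w^2/M$. We can therefore choose an integer $h$ with

$$\rho\ll h\ll w^2/M, \tag{2}$$

such that $h=1$ if $d$ is bounded, and $1\ll h\ll d$ otherwise. Also, $\Pi/\sqrt{\log d}\gg\sqrt N$, which makes the choices of $w$ below possible.

**Resistances.** All our distributions are supported in a finite shattered set $\mathcal X_0$. Success depends only on the *pattern* of $f$, meaning its restriction to $\mathcal X_0$. Define the resistance of a feature by

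$$v_x:=M\big(\mathcal D(x,-1)-\mathcal D(x,+1)\big).$$

Let $\hat v_x$ be the corresponding difference of counts among the outsiders. Put

$$\mathrm{cost}(f):=\sum_{x\in\mathcal X_0}(f(x)v_x)_+,\qquad\widehat{\mathrm{cost}}(f):=\sum_{x\in\mathcal X_0}(f(x)\hat v_x)_+ .$$

Up to an additive constant, $\widehat{\mathrm{cost}}$ is the outsiders' total loss. We use three facts.

- **(F1)** The variable $\hat v_x$ has mean $v_x$ and variance at most $M\mathcal D(x)$. Hence $\mathbb E\sup_f|\widehat{\mathrm{cost}}(f)-\mathrm{cost}(f)|\le\sqrt{M\,\#\mathcal X_0}$.
- **(F2)** An omniscient adversary can force any pattern $\varphi$ with $\widehat{\mathrm{cost}}(\varphi)+\#\mathcal X_0$ points. It submits $(\varphi(x)\hat v_x)_++1$ copies of each $(x,\varphi(x))$.
- **(F3)** For any $A$ with $\#A\le n$, even one containing points outside $\mathcal X_0$, the platform minimizes $\widehat{\mathrm{cost}}+L_A$. The minimum is at most $n$, because some $f\in\mathcal F$ has $\widehat{\mathrm{cost}}(f)=0$.

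In every construction, $\#\mathcal X_0\ll w^2/M$. The error in (F1) is then $o(w)$ in probability, and the term $\#\mathcal X_0$ in (F2) is $o(w)$.

### B.3 Proof of Theorem 3.5

Choose $w$ with

$$\max\{n-m,\sqrt N\}\ll w\ll\min\{n,\Pi\}. \tag{3}$$

For part (b), also require $w\ll\Pi/\sqrt{\log d}$.

#### The reduction

Let $b\le1/800$ be a small absolute constant, to be fixed in Construction 3. The set $\mathcal X_0$ has three parts:

- a *heavy* feature $x_{\mathrm H}$ of mass $1/2-b$;
- a *bonus* feature $x_{\mathrm B}$ of mass $b$;
- a *block* of $H$ features of mass $1/(2H)$ each, possibly with at most $H$ auxiliary features of mass zero.

Here $H\ll w^2/M$. The objective has the form

$$S(f)=(\tfrac12-b)\,\mathbf 1\{f(x_{\mathrm H})=1\}+b\,\mathbf 1\{f(x_{\mathrm B})=1\}+\tfrac12T(f),$$

where $T\in[0,1]$ depends only on the pattern on the block. Call a block pattern *good* if $T\ge1-4b$.

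There are two worlds, $0$ and $1$, each given by a prior on the block resistances. Let $k_i(\varphi)$ be the block's contribution to $\mathrm{cost}(\varphi)$ in world $i$. In both worlds,

$$v_{x_{\mathrm H}}=m-a-1.1w,\qquad v_{x_{\mathrm B}}=w,$$

for a deterministic number $0\le a\le Cw$. These two resistances are positive and $o(M)$, so they correspond to valid label means.

**Lemma B.2.** *Suppose that the worlds can be coupled so that, with probability $1-o(1)$, the following hold.*

1. *The members' data are the same in both worlds.*
2. *For each good $\varphi$ there is $r(\varphi)\ge0$ with*
$$|k_0(\varphi)-a-w-r(\varphi)|\le0.05w,\qquad|k_1(\varphi)-a-2r(\varphi)|\le0.05w .$$
3. *Some $\varphi$ has $T(\varphi)=1$ and $r(\varphi)=0$.*

*Then, far enough along the sequence, no strategy $(b/3)$-matches the budget $m$. Likewise, no forecast satisfies the last condition of Theorem 3.5 with $b/3$ in place of $c$.*

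*Proof.* Use the same internal randomness for the strategy in both worlds. With probability $1-o(1)$, conditions 1–3 hold, the collective submits the same $A$, and the errors in (F1) are at most $0.01w$. We work on this event, and we may assume $n\le m+0.01w$.

Let $f$ have a good block pattern and $f(x_{\mathrm H})=1$. Write $I(f):=\mathbf 1\{f(x_{\mathrm B})=1\}$. Then

$$\big|\widehat{\mathrm{cost}}_0(f)-\big(m-0.1w+r(f)+wI(f)\big)\big|\le0.06w, \tag{4}$$

$$\big|\widehat{\mathrm{cost}}_1(f)-\big(m-1.1w+2r(f)+wI(f)\big)\big|\le0.06w. \tag{5}$$

By condition 3 and (F2), $\mathrm{OPT}_0(m)\ge1-b$ and $\mathrm{OPT}_1(m)=1$.

Let $f_0$ and $f_1$ be the platform's outputs in the two worlds. Suppose that $S(f_0)\ge1-2b$. Then $f_0$ has a good block pattern and $f_0(x_{\mathrm H})=1$. By (F3) and (4),

$$r(f_0)+wI(f_0)+L_A(f_0)\le0.17w. \tag{6}$$

In particular, $I(f_0)=0$. Now evaluate the same predictor in world 1. By (5) and (6),

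$$\widehat{\mathrm{cost}}_1(f_0)+L_A(f_0)\le m-1.04w+0.34w=m-0.7w .$$

On the other hand, any $f$ with $S(f)>1-b$ has a good block pattern, $f(x_{\mathrm H})=1$ and $I(f)=1$. By (5), its cost in world 1 is at least $m-0.16w$. It is therefore not a minimizer, and $S(f_1)\le1-b$.

We have shown that, with probability $1-o(1)$, $S(f_i)\le\mathrm{OPT}_i(m)-b$ for some $i$. So this happens with probability at least $1/2-o(1)$ in one of the worlds, and hence for some distribution in the support of its prior. This proves the first claim.

Inequality (6) holds for every multiset of at most $n$ points and every resulting minimizer with success at least $1-2b$. Thus $\mathrm{OPT}_0(n)\le1-b$, whereas $\mathrm{OPT}_1(m)=1$. A forecast takes the same value in both worlds, and cannot be both at most $1-2b/3$ and at least $1-b/3$. This proves the second claim. ∎

It remains to construct the block.

#### Construction 1: bounded $d$, parts (a) and (b)

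Take one block feature $x$, with $T(f)=\mathbf 1\{f(x)=1\}$. The objective is signal planting. Give $x$ resistance $w$ in world 0 and resistance $0$ in world 1. Conditions 2 and 3 hold with $a=0$ and $r=0$. The two label means are $-2w/M$ and $0$, so the divergence between the laws of the members' data is at most $4\rho$. Since $\rho\ll d$, this tends to zero, and condition 1 follows from Pinsker's inequality.

#### Construction 2: $d\to\infty$, part (a)

Take $h$ from (2), put $H=\Lambda h$, and let $\mathcal C$ be the code of Lemma A.4. The block has $H$ populated features, indexed by the outputs of $\mathcal C$. It has $h$ auxiliary features, indexed by the inputs. There are enough shattered points because $h\ll d$.

For a pattern $\varphi$, let $\varphi_{\rm out}$ and $\varphi_{\rm in}$ be its values on these two sets. Define

$$T(\varphi):=1-\mathrm{dist}\big(\varphi_{\rm out},\mathcal C(\varphi_{\rm in})\big).$$

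This gives an objective with $j=4$. Indeed, take $g_1$ to be the identity, and let $g_2,g_3,g_4$ send each populated block feature to its three inputs. At such a feature, $u$ tests whether the four predictions have product $1$.

In world $i$, draw $\tau^i$ uniformly from $\{\pm1\}^h$. Let $\sigma^1=\mathcal C(\tau^1)$. Obtain $\sigma^0$ from $\mathcal C(\tau^0)$ by flipping each coordinate independently with probability $1/4$. The populated block features have label means $\beta\sigma^i$, where $\beta=8w/M$. Consequently,

$$k_i(\varphi)=4w\,\mathrm{dist}(\varphi_{\rm out},\sigma^i).$$

*Coupling the data.* By Lemma A.4, both $\sigma^0$ and $\sigma^1$ have the mixed moments of independent uniform signs, up to degree $K=\lfloor c_1h\rfloor$. Also $n\beta^2=64\rho\ll K$. By Lemma A.3, the members' data can be coupled to agree with probability at least $1-e^{-K}$.

*Coupling the codewords.* In either world, compare the law of the members' data given $\sigma^i$ with their law when all block label means are zero. The divergence is at most $n\beta^2$. Hence the mutual information between $\tau^i$ and the members' data is at most $n\beta^2$. This information is the expected divergence of the posterior of $\tau^i$ from the uniform law.

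Given the coupled datasets, use Lemma A.2 to couple both posteriors to one uniform vector. Then draw $\sigma^0$ from its conditional law given $\tau^0$ and the data of world 0. Each world retains its law, and

$$\mathbb E\,\mathrm{dist}(\tau^0,\tau^1)\le2\sqrt{n\beta^2/(2h)}\to0 .$$

By Lemma A.4, $\mathrm{dist}(\mathcal C(\tau^0),\mathcal C(\tau^1))\to0$ in probability.

*Costs.* Condition on $\tau^0$ alone. By Hoeffding's inequality and a union bound,

$$\Big|\mathrm{dist}(\mathcal C(\tau),\sigma^0)-\tfrac14-\tfrac12\mathrm{dist}(\mathcal C(\tau),\mathcal C(\tau^0))\Big|\le\tfrac1{200}\quad\text{for all }\tau,$$

except with probability $2^{h+1}e^{-2H/200^2}=2(2/e)^h\to0$.

Set $a=0$ and $r(\varphi)=2w\,\mathrm{dist}(\mathcal C(\varphi_{\rm in}),\mathcal C(\tau^0))$. For good $\varphi$, the vector $\varphi_{\rm out}$ is within distance $4b$ of $\mathcal C(\varphi_{\rm in})$. Hence, with probability $1-o(1)$, all good $\varphi$ satisfy

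$$|k_0(\varphi)-w-r(\varphi)|\le4w\big(4b+\tfrac1{200}\big),\qquad|k_1(\varphi)-2r(\varphi)|\le4w\big(4b+o(1)\big).$$

Both bounds are at most $0.05w$, which is condition 2. The pattern with $\varphi_{\rm in}=\tau^0$ and $\varphi_{\rm out}=\mathcal C(\tau^0)$ gives condition 3.

#### Construction 3: $d\to\infty$, part (b)

Here $\rho\log d\ll d$ and $\rho\log N\ll\rho M/n=w^2/M$. Choose an integer $H'$ with $\max\{1,\rho\log N\}\ll H'\ll w^2/M$, and let $H=\min\{d-2,H'\}$. Then $H\to\infty$ and $\rho\log H\ll H$.

Let $T$ be the fraction of block features labeled $+1$, so that the objective is signal planting. Apply Lemma A.5 with $K=\lceil2\log H\rceil$. In world $i$, let the block resistances be independent copies of $2wU_i/(H\gamma)$. The label means are bounded in absolute value by

$$B=\frac{4w}{M\gamma}\le\frac{CKw}M\to0 .$$

*Coupling the data.* We have $nB^2/(2H)\le CK^2\rho/H\ll K$. Apply Lemma A.3 to each block feature separately. Given the members' features, the labels at different features are independent. The two laws of the members' data are therefore within total variation $He^{-K}\le1/H$. A maximal coupling, extended by the conditional laws of the resistances, gives condition 1.

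*Costs.* Put $a=w\,\mathbb E|U_1|/\gamma\le Cw$ and $r=0$. Let $\mathbf 1$ be the all-plus pattern. By symmetry of the $U_i$, its block cost has mean $a+w$ in world 0 and mean $a$ in world 1. Since $\mathbb Ev_x^2\le Cw^2/H^2$, its variance is at most $Cw^2/H=o(w^2)$.

A good pattern differs from $\mathbf 1$ on at most $4bH$ features. With $\lambda=w/(H\sqrt b)$, all good patterns thus satisfy

$$|k_i(\varphi)-k_i(\mathbf 1)|\le4bH\lambda+\sum_{x\in\text{block}}|v_x|\,\mathbf 1\{|v_x|>\lambda\}.$$

The first term is $4\sqrt b\,w$. The sum has mean at most $H\,\mathbb Ev_x^2/\lambda\le C\sqrt b\,w$ and variance $o(w^2)$. The constants do not depend on $b$. Fixing $b$ small enough gives condition 2, and the pattern $\mathbf 1$ gives condition 3.

In every case Lemma B.2 rules out the sequence of counterexamples. ∎

### B.4 Proof of Corollary 3.6

We have $M\sqrt{d/n}\le\Pi$, $\sqrt{dM}\le\Pi$, $\sqrt{d/s}\le\Pi/s$ and $1\le\Pi$. With $\delta=\eta$, Theorem 3.4 therefore has $\Gamma\le C'_\eta\Pi/s$. Take $s=\lceil2C'_\eta\Pi/\eta\rceil$. The strategy then $\eta$-matches the budget $n-8s$.

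Since $\Pi/n=(dN^2/n^3)^{1/2}$, we have $8s\le\eta n$ and $\Pi\le n$ once $n\ge C_\eta(dN^2)^{1/3}$ with $C_\eta$ large. Theorem 3.5(a) then gives the lower bound $c\Pi$ on the surplus.

If $n\le(dN^2)^{1/3}$, then $\Pi\ge n$. A surplus of at most $\eta n\le cn$ is excluded by the same theorem. ∎

### B.5 Proof of Theorem 3.7

Both constructions have $h$ pairs of features, each pair of mass at most $1/h$. Pair $i$ is governed by an independent uniform sign $\sigma_i$. Suppose that the label means in the pairs are at most $\beta\le1/2$ in absolute value. By Pinsker's inequality, flipping $\sigma_i$ changes the law of the members' data by at most $C\sqrt{n\beta^2/h}$ in total variation. When $n\beta^2\ll h$, it follows that

$$\mathbb P(G,\ \sigma_i=\pm1)=\tfrac12\mathbb P(G)+o(1). \tag{7}$$

This holds uniformly over $i$ and over events $G$ determined by the members' data and by randomness independent of those data and of $\sigma$.

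**Part (a).** With binary labels, unplanting $-1$ is the same as planting $+1$, so we treat planting. Choose $w$ as in (3) and $h$ as in (2).

Take a heavy feature of mass $1/2$ and resistance $m-1.1w$. Add $h$ pairs of features, each feature of mass $1/(4h)$. In each pair the resistances are $w/h$ and $2w/h$, in an order determined by $\sigma_i$. The label means in the pairs are $O(w/M)$, so (7) holds by (2).

The pattern that is positive exactly on the heavy feature and the cheaper feature of each pair costs $m-0.1w$. By (F1) and (F2), $\mathrm{OPT}(m)\ge3/4$ with probability $1-o(1)$.

Let $n_x$ be the number of copies of $(x,+1)$ submitted by the collective. Let $G$ be the event that $n_x\ge m-1.2w$ at the heavy feature. Outside $G$, the heavy feature is lost except with probability $o(1)$, and success is then at most $1/2$. On $G$, at most $1.2w+o(w)$ points remain for the pairs.

At a paired feature, $\hat v_x$ has standard deviation at most $\sqrt{M/h}=o(w/h)$. Winning it therefore requires $n_x\ge0.9v_x$, except with probability $o(1)$. By (7),

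$$\begin{aligned}
\mathbb P(G,\ \hat f(x)=1)&\le\tfrac12\mathbb P\Big(G,\ n_x\ge\frac{0.9w}h\Big)+\tfrac12\mathbb P\Big(G,\ n_x\ge\frac{1.8w}h\Big)+o(1)\\
&\le\frac{h}{1.8w}\,\mathbb E[n_x\mathbf 1_G]+o(1).
\end{aligned}$$

Summing over the paired features gives

$$\mathbb E\,S(\hat f)\le\frac12+\frac1{4h}\cdot\frac h{1.8w}\cdot1.2w+o(1)=\frac23+o(1).$$

A strategy that $o(1)$-matches the budget $m$ would have expected success at least $3/4-o(1)$. This is a contradiction.

**Part (b).** Along the sequence, $n\ll\Pi$, so we can take $h$ from (2) with $w=n$. Since $n^3/M^2\ll h\ll n$, we can choose $\beta\to0$ with

$$n/M\ll\beta\ll\sqrt{h/n}.$$

Take pairs $(x_i,x_i')$, each feature of mass $1/(2h)$. Let $g$ send $x_i$ to $x_i'$ and fix all other features. The label mean is $0$ at $x_i$ and $\beta\sigma_i$ at $x_i'$.

The pattern equal to $\sigma_i$ on both features of pair $i$ has success $1$ and cost $0$. By (F1) and (F2), $\mathrm{OPT}(\lfloor\eta n\rfloor)=1$ with probability $1-o(1)$, uniformly in $\sigma$.

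For the collective, (F1) and (F3) give $\mathbb E\,\mathrm{cost}(\hat f)\le n+o(n)$. Each index with $\hat f(x_i')\ne\sigma_i$ contributes $M\beta/(2h)$ to this cost. Since $n\ll M\beta$, the expected fraction of such indices is $o(1)$.

The prediction $\hat f(x_i)$ depends only on the submitted data and on the outsiders' counts at $x_i$. These counts are independent of $\sigma$ and of the members' data. By (7), $\mathbb P(\hat f(x_i)=\sigma_i)=1/2+o(1)$. Therefore

$$\mathbb E\,S(\hat f)=\frac12+\frac1{2h}\sum_{i\le h}\mathbb P\big(\hat f(x_i)=\hat f(x_i')\big)\le\frac34+o(1).$$

This is an average over $\sigma$, so some $\sigma$ satisfies the same bound. That rules out the sequence of counterexamples. ∎
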